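\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network Approximation via One Tent-Map Orbit:\\ A Short Proof of the Shen--Yang--Zhang Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Shen, Yang, and Zhang on the approximation of continuous functions by ReLU networks of prescribed width and depth. For any $f\in C([0,1]^d)$ and $N,L\in\N^+$, we construct a network with width $4N+8d+3$ and depth $8L+1$ whose uniform error is at most $17\sqrt d\,\omega_f(N^{-2/d}L^{-2/d})$, where $\omega_f$ is the modulus of continuity of $f$. This implies their theorem, with its explicit constants, for all $p\in[1,\infty]$ at once. The proof rests on two elementary observations. The partial sums of a single orbit of a tent map can track any sequence with increments bounded by one, and approximants that are valid on different sets can be glued by a single hidden layer. No two-layer interpolation lemma, binary expansion, or median network is needed.
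\end{abstract}

\section{Introduction}

A basic question about ReLU feed-forward neural networks (FNNs) is how accurately a network of a given size can approximate a function $f\in C([0,1]^d)$, in terms of the modulus of continuity
\[
\omega_f(r):=\sup\big\{|f(\bx)-f(\bx')|:\ \bx,\bx'\in[0,1]^d,\ \|\bx-\bx'\|_2\le r\big\}.
\]
Yarotsky \cite{Yar18} used the bit extraction technique of Bartlett, Maiorov, and Meir \cite{BMM98} to obtain the rate $\mathcal O(\omega_f(L^{-2/d}))$ for fixed width and depth $L$. Shen, Yang, and Zhang then treated arbitrary width and depth, with explicit constants.

\begin{theorem}[Theorem 1.1 of \cite{SYZ20}]\label{thm:SYZ}
Let $f\in C([0,1]^d)$, $N,L\in\N^+$, and $p\in[1,\infty]$. Put $(C_1,C_2)=(12,14)$ for $p<\infty$ and $(C_1,C_2)=(3^{d+3},14+2d)$ for $p=\infty$. Then some ReLU FNN $\phi$ with width $C_1\max\{d\lfloor N^{1/d}\rfloor,N+1\}$ and depth $12L+C_2$ satisfies
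\[
\|f-\phi\|_{L^p([0,1]^d)}\le 19\sqrt d\,\omega_f(N^{-2/d}L^{-2/d}).
\]
\end{theorem}

The proof in \cite{SYZ20} has three substantial parts. The first is an interpolation lemma, imported from \cite{SYZ19}, that fits about $N^2$ values with two hidden layers of width $\mathcal O(N)$. The second is a chain of three lemmas and a proposition that rounds the samples of $f$, packs their increments into binary expansions, and extracts sums of bits. The third deals with a ``trifling region'' on which the resulting network fails. For $p<\infty$ this takes clipping and a measure estimate. For $p=\infty$ it takes a theorem imported from \cite{LSYZ21}, which forms iterated medians of $3^d$ copies of the network.

Later work gained a logarithmic factor \cite{SYZ22} and covered Sobolev and Besov classes \cite{Sie23,Yang24}. A compact treatment of the univariate Lipschitz case at fixed width is given in \cite[Section 8.7]{DHP21}. The closest simplification known to us is due to Nagler \cite{Nag26}. On the way to a sharp result for H\"older classes of every order, he gives simplified proofs of the standard components and needs only $\mathcal O(d)$ copies for the median. His construction retains all three parts: two-layer interpolation, digit extraction, and median smoothing.

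We replace each of the three parts by a much smaller argument.
\begin{enumerate}
\item \emph{One orbit in place of binary expansions.} Running the tent map $T(z)=4|z|-6$ backwards leaves a free sign at each step. A greedy choice of these signs makes the partial sums of the orbit track the samples of $f$ (Proposition \ref{prop:orbit}). The network only has to iterate $T$. It never recovers a digit, and no sample is rounded.
\item \emph{One step function in place of two-layer interpolation.} The network runs many pieces of the orbit side by side. Their starting points form a vector, which is selected by an ordinary telescoping sum of ramps.
\item \emph{One layer in place of medians.} A telescoping identity glues $d+1$ shifted approximants, however badly each behaves where it is invalid (Lemma \ref{lem:glue}). Hence finite $p$ needs no separate argument.
\end{enumerate}
The resulting statement is stronger than Theorem \ref{thm:SYZ}.

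\begin{theorem}\label{thm:main}
Let $f\in C([0,1]^d)$ and $N,L\in\N^+$. Then some ReLU FNN $\phi$ with width $4N+8d+3$ and depth $8L+1$ satisfies
\[
|f(\bx)-\phi(\bx)|\le 17\sqrt d\,\omega_f(N^{-2/d}L^{-2/d})\quad\text{for all }\bx\in[0,1]^d.
\]
\end{theorem}

Theorem \ref{thm:SYZ} follows for every $p$, because the cube has measure one, $C_1\ge12$, and $4N+8d+3\le12\max\{d,N+1\}$. For $p=\infty$, both the factor $3^d$ in the width and the term $2d$ in the depth disappear. Width linear or polynomial in $d$ was already obtained in \cite{Yar18,Sie23,Nag26}, but we have not seen the bounds of Theorem \ref{thm:main} elsewhere.

The proof invokes no outside result, but it borrows several ideas. The overall plan is that of \cite{Yar18,SYZ20}: number the grid cells, describe the samples by their increments, and, as in \cite{BMM98}, let one real number carry about $L$ of them. Greedy tracking by steps $\pm1$ is classical delta modulation and is used in \cite[Section 8.7]{DHP21}. Tent maps are iterated by ReLU networks in \cite{Tel16} and serve to extract bits in \cite{VYS22}. Looking up a whole vector per block and flagging inputs near cell boundaries both have precedents in \cite{KL21}. We also use McShane's extension formula \cite{McS34}, diagonally shifted grids as in Kolmogorov's superposition theorem \cite{Kol57}, and the usual channels for carrying inputs and partial sums \cite{Yar18,SYZ20,DHP21}. To our knowledge, the backward greedy orbit and the gluing formula are new in this setting.

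Section \ref{sec:cont} deduces Theorem \ref{thm:main} from a statement about tables of numbers, Theorem \ref{thm:table}, which is proved in Section \ref{sec:table}. Section \ref{sec:conclusion} comments on the scope of the method.

\section{Approximation of continuous functions}\label{sec:cont}

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item We write $\sigma(\xi)=\max\{\xi,0\}$ and $\bm 1=(1,\dots,1)$. Both $\sigma$ and $\lfloor\cdot\rfloor$ act on vectors entrywise. The $\ell$-th iterate of $T(z)=4|z|-6$ is $T^\ell$.
\item In a ReLU FNN, each hidden layer is $\sigma$ applied to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. Width $W$ and depth $D$ mean at most $D$ hidden layers with at most $W$ neurons each, as in \cite{SYZ20}.
\item In a network \emph{with input access}, the affine function defining a hidden layer may also depend on the input. On $[0,1]^d$ such a network becomes an ordinary one if the $d$ neurons $\sigma(x_i)=x_i$ are added to each layer.
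\item A \emph{register} is one neuron per layer that holds a bounded quantity $\xi$ in the form $\sigma(\xi+C)=\xi+C$, with a large constant $C$. From one layer to the next it can keep its value or add any linear combination of the neurons of the earlier layer. Thus the terms of a sum may be spread over consecutive layers at the cost of one register, and the full sum is an affine function of the last of these layers. All our inputs range over bounded sets, so all computed quantities are bounded.
\end{itemize}
Dividing a segment into $\lceil c\rceil$ equal parts shows that
\begin{equation}\label{eq:modulus}
\omega_f(cr)\le\lceil c\rceil\,\omega_f(r)\quad\text{for all }c,r>0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The next theorem provides a network that reads a table. Along with a value $\varphi$, it returns a number $\psi$ that is positive only if the value can be trusted.

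\begin{theorem}\label{thm:table}
Let $\delta>0$ and $K,R,L\in\N^+$, with $K\ge2$ and $(2K+1)^d\le6R^2L^2$. Let $y:\{0,\dots,K\}^d\to\R$ satisfy $|y(\bbeta)-y(\bbeta')|\le\|\bbeta-\bbeta'\|_1$. Then there is a network with input access, width $4R+3$, and depth $8L$, whose two outputs $\varphi$ and $\psi\ge0$ satisfy the following for all $\bu\in[0,K+1)^d$.
\begin{enumerate}[(i)]
\item If $\psi(\bu)>0$, then $|\varphi(\bu)-y(\lfloor\bu\rfloor)|\le3$.
\item If $\dist(u_i,\Z)\ge2\delta$ for $i=1,\dots,d$, then $\psi(\bu)=1$.
\end{enumerate}
\end{theorem}

To combine several pairs $(\varphi_k,\psi_k)$, we cover the \emph{range} of $f$ by consecutive intervals with lengths proportional to the $\psi_k$, and let $\varphi_k$ fill the $k$-th interval. A value that cannot be trusted receives an interval of length zero.

\begin{lemma}\label{lem:glue}
Let $\eta,\varphi_0,\dots,\varphi_d\in\R$, $\varepsilon\ge0$, and $M\ge|\eta|+\varepsilon$. Let $\psi_0,\dots,\psi_d\ge0$ have sum at least $1$, and assume $|\varphi_k-\eta|\le\varepsilon$ whenever $\psi_k>0$. Put $c_k=-M+2M\sum_{j<k}\psi_j$ for $k=0,\dots,d+1$. Then
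\begin{equation}\label{eq:glue}
\phi:=-M+\sum_{k=0}^d\big(\sigma(\varphi_k-c_k)-\sigma(\varphi_k-c_{k+1})\big)
\end{equation}
satisfies $|\phi-\eta|\le\varepsilon$.
\end{lemma}

\begin{proof}
The function $F_k(\xi)=\sigma(\xi-c_k)-\sigma(\xi-c_{k+1})$ is nondecreasing, and it vanishes identically if $\psi_k=0$. Therefore
\[
F_k(\eta-\varepsilon)\le F_k(\varphi_k)\le F_k(\eta+\varepsilon)\quad\text{for every }k.
\]
Since $c_0=-M$ and $c_{d+1}\ge M$, telescoping gives $\sum_kF_k(\xi)=\xi+M$ for $|\xi|\le M$. Summing the inequalities over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $r=(NL)^{-2/d}$. If $r\ge1/18$ or $\omega_f(r)=0$, take the constant $\phi=f(\tfrac12\bm1)$. By \eqref{eq:modulus}, its error is at most $\omega_f(\sqrt d/2)\le10\sqrt d\,\omega_f(r)$. So assume $r<1/18$, and multiply $f$ by a positive constant so that $\omega_f(r)=1/4$.

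Set $K=\lceil\frac1{4r}\rceil\ge2$, $R=\lceil\frac N{d+1}\rceil$, and $\delta=\frac1{4(d+1)}$. Then $2K+1\le\frac1{2r}+3\le\frac2{3r}$, so
\[
(2K+1)^d\le(\tfrac23)^dN^2L^2\le(\tfrac23)^d(d+1)^2R^2L^2\le6R^2L^2,
\]
because $(\tfrac23)^d(d+1)^2$ is largest at $d=4$, where it equals $400/81$. Since $\omega_f(1/K)\le\omega_f(4r)\le1$, Theorem \ref{thm:table} applies to the table $y(\bbeta)=f(\bbeta/K)$. For $\bx\in[0,1]^d$ and $k=0,\dots,d$, define
\[
\bu^{(k)}=K\bx+\tfrac k{d+1}\bm1\in[0,K+1)^d,\qquad \varphi_k=\varphi(\bu^{(k)}),\qquad \psi_k=\psi(\bu^{(k)}).
\]

The shifts $\frac k{d+1}$ are at least $4\delta$ apart modulo $1$. Hence, for each of the $d$ coordinates $i$, at most one $k$ has $\dist(u^{(k)}_i,\Z)<2\delta$. As there are $d+1$ shifts, (ii) gives $\psi_k=1$ for some $k$. Moreover, $\lfloor\bu^{(k)}\rfloor/K$ is within distance $\sqrt d/K\le4\sqrt d\,r$ of $\bx$. By (i), $\psi_k>0$ therefore implies
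\[
|\varphi_k-f(\bx)|\le3+\omega_f(4\sqrt d\,r)\le\big(12+\lceil4\sqrt d\,\rceil\big)\omega_f(r)\le17\sqrt d\,\omega_f(r)=:\varepsilon.
\]
Define $\phi(\bx)$ by \eqref{eq:glue} with $M=\max|f|+\varepsilon$. Lemma \ref{lem:glue} with $\eta=f(\bx)$ gives $|\phi(\bx)-f(\bx)|\le\varepsilon$.

To implement $\phi$, run the $d+1$ networks in parallel, next to $d$ shared neurons that carry $\bx$. Since $(d+1)R\le N+d$, this takes depth $8L$ and width
\[
d+(d+1)(4R+3)\le4N+8d+3.
\]
Each $c_k$ is affine in $\psi_0,\dots,\psi_d$, so \eqref{eq:glue} adds one hidden layer of $2d+2$ neurons.
\end{proof}

\section{Proof of Theorem \ref{thm:table}}\label{sec:table}

\subsection{Key ideas}

We turn the table into a sequence, and the sequence into an orbit. The two propositions that do this involve no networks. They are proved in Sections \ref{sec:flat} and \ref{sec:orbit}.

\begin{proposition}\label{prop:flat}
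Let $y$ be as in Theorem \ref{thm:table}. Put $b=2K+1$ and $\pi(\bbeta)=\sum_{i=1}^db^{i-1}\beta_i$. Then there is $g:\Z\to\R$ with $|g(j+1)-g(j)|\le1$ for all $j$ and $g(\pi(\bbeta))=y(\bbeta)$ for all $\bbeta\in\{0,\dots,K\}^d$.
\end{proposition}

\begin{proposition}\label{prop:orbit}
Let $J\in\N^+$, and let $g:\Z\to\R$ satisfy $|g(j+1)-g(j)|\le1$ for all $j$. Then there are $z_0,\dots,z_J\in[-2,2]$ and $S_0,\dots,S_J\in\R$ such that $|S_j-g(j)|\le2$ for $0\le j\le J$ and
\[
z_{j+1}=T(z_j),\qquad S_{j+1}=S_j+z_j\qquad\text{for }0\le j<J.
\]
\end{proposition}

It remains to compute $S_j$, approximately, for $j=\pi(\lfloor\bu\rfloor)$. We cut the orbit into $RL$ blocks, each made of $R$ pieces of length $3L$. The network finds the block containing $j$ and loads the first point of each of its pieces. It then regenerates the whole block by applying $T$ to these $R$ numbers in parallel, and adds up the terms that precede $j$. Finding a block and regenerating it each take $\mathcal O(RL)$ neurons, whereas the orbit has length $3R^2L^2$.

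\subsection{Proof of Theorem \ref{thm:table}}

\step{1}{Choose the numbers to be stored.}
Let $D=3L$, $n=RD$, $B=RL$, and $J=Bn=3R^2L^2$. Take $b,\pi,g$ from Proposition \ref{prop:flat} and $z_j,S_j$ from Proposition \ref{prop:orbit}. On $\{0,\dots,K\}^d$ we have $0\le\pi\le(b^d-1)/2<J$. For $m=0,\dots,B-1$, put
\[
\bv_m=\big(mn,\ S_{mn},\ z_{mn},\ z_{mn+D},\ \dots,\ z_{mn+(R-1)D}\big)\in\R^{R+2}.
\]

\step{2}{Select a block and define $\psi$.}
From the same four neurons we form a ramp $h$ and a trapezoid $a\ge0$:
\begin{align*}
h(\xi)&=\tfrac12\sigma(\xi/\delta+1)-\tfrac12\sigma(\xi/\delta-1),\\
a(\xi)&=\sigma(\xi/\delta+2)-\sigma(\xi/\delta+1)-\sigma(\xi/\delta-1)+\sigma(\xi/\delta-2).
\end{align*}
They satisfy $h(\xi)=1_{\{\xi\ge0\}}$ for $|\xi|\ge\delta$, $a(\xi)=1$ for $|\xi|\le\delta$, and $a(\xi)=0$ for $|\xi|\ge2\delta$. Define the following functions of $\bu$:
\begin{align}
t&=u_1+\sum_{i=2}^d\sum_{k=1}^Kb^{i-1}h(u_i-k),&
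\alpha_1&=\sum_{i=2}^d\sum_{k=1}^Ka(u_i-k),\label{eq:t}\\
\bv&=\bv_0+\sum_{m=1}^{B-1}(\bv_m-\bv_{m-1})\,h(t-mn),&
\alpha&=\alpha_1+\sum_{m=1}^{B-1}a(t-mn),\label{eq:v}
\end{align}
and $\psi=\sigma(1-\alpha)$.

Suppose that $\dist(u_i,\Z)\ge2\delta$ for all $i$. Then $\alpha_1=0$ and $t-u_1\in\Z$. Hence $\dist(t,\Z)\ge2\delta$, so $\alpha=0$ and $\psi=1$. This proves (ii).

Suppose instead that $\psi>0$. Then every value of $a$ in \eqref{eq:t} and \eqref{eq:v} is less than $1$, so every value $h(\xi)$ there equals $1_{\{\xi\ge0\}}$. Thus $t=u_1+\sum_{i\ge2}b^{i-1}\lfloor u_i\rfloor$, and
\begin{equation}\label{eq:good}
\lfloor t\rfloor=\pi(\lfloor\bu\rfloor)\in\{0,\dots,J-1\},\qquad \bv=\bv_{\lfloor t/n\rfloor}.
\end{equation}

\step{3}{Regenerate the block and define $\varphi$.}
Let $G(\xi,z)=\sigma(4\xi-2+z)-\sigma(4\xi-2)$. This number always lies between $0$ and $z$. If $|z|\le2$, it equals $0$ for $\xi\le0$ and $z$ for $\xi\ge1$. Write $\bv=(\tau,s,w_0,\dots,w_{R-1})$ and define
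\begin{equation}\label{eq:phi}
\varphi=s+\sum_{\ell=0}^{D-1}\sum_{i=0}^{R-1}G\big(t-\tau-iD-\ell,\ T^\ell(w_i)\big).
\end{equation}
Assume $\psi>0$, and put $j=\lfloor t\rfloor$ and $m=\lfloor t/n\rfloor$. By \eqref{eq:good}, we have $\tau=mn$, $s=S_{mn}$, and $T^\ell(w_i)=z_{mn+iD+\ell}$. Consequently,
\[
\varphi=S_{mn}+\sum_{k=mn}^{mn+n-1}G(t-k,z_k)=S_j+G(t-j,z_j).
\]
So $\varphi$ lies between $S_j$ and $S_{j+1}$, and both are within $3$ of $g(j)=y(\lfloor\bu\rfloor)$. This proves (i).

\step{4}{Count the neurons.}
We evaluate \eqref{eq:t}, \eqref{eq:v}, and \eqref{eq:phi} in turn, and accumulate their sums in registers as in Section \ref{sec:notation}.

Formula \eqref{eq:t} uses $4K(d-1)$ neurons, whose arguments are affine in the input $\bu$. Their number is at most $6RL$, since for $d\ge2$ the bound $b\ge4$ gives $2K(d-1)\le b\,2^{d-2}\le b^{d/2}\le3RL$. Formula \eqref{eq:v} uses fewer than $4RL$ neurons, whose arguments are affine in $t$. In both cases we place $2R$ of them in each layer.

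For \eqref{eq:phi} we use one layer for each $\ell=0,\dots,D-1$. For every $i$, this layer contains the two neurons of $G$ and the two neurons $\sigma(\pm T^\ell(w_i))$. Because $T(z)=4\sigma(z)+4\sigma(-z)-6$, the next iterate $T^{\ell+1}(w_i)$ is an affine function of the layer. The neuron $\psi=\sigma(1-\alpha)$ is formed in the first of these layers and then carried along. Altogether we obtain the following.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Formula & Layers & Registers & Other neurons per layer & Width\\
\midrule
\eqref{eq:t} & $3L$ & $t,\ \alpha_1$ & $2R$ & $2R+2$\\
\eqref{eq:v} & $2L$ & $t,\ \alpha,\ \bv$ & $2R$ & $3R+4$\\
\eqref{eq:phi} & $3L$ & $t-\tau,\ \psi,\ \varphi$ & $4R$ & $4R+3$\\
\bottomrule
\end{tabular}
\end{center}
The depth is $8L$ and, as $R\ge1$, the width is $4R+3$. \qed

\subsection{Proof of Proposition \ref{prop:flat}}\label{sec:flat}

For integers $\gamma$ and $m$ with $|\gamma|\le K$, we have $|\gamma+bm|\ge|\gamma|+|m|$. This is trivial for $m=0$, and otherwise it follows from $b|m|\ge2K+|m|\ge2|\gamma|+|m|$. Induction on $d$ now gives
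\[
|\pi(\bbeta)-\pi(\bbeta')|\ge\|\bbeta-\bbeta'\|_1\ge|y(\bbeta)-y(\bbeta')|.
\]
Define $g(j)=\min_{\bbeta'}\big(y(\bbeta')+|j-\pi(\bbeta')|\big)$. As a minimum of $1$-Lipschitz functions, $g$ is $1$-Lipschitz. By the displayed inequality, the minimum for $j=\pi(\bbeta)$ is attained at $\bbeta'=\bbeta$. \qed

\subsection{Proof of Proposition \ref{prop:orbit}}\label{sec:orbit}

Start from $z_J=0$ and $S_J=g(J)$, and work backwards. Suppose that $|z_{j+1}|\le2$ and $|S_{j+1}-g(j+1)|\le2$. Then $e=S_{j+1}-g(j)$ satisfies $|e|\le3$. The two solutions of $T(z)=z_{j+1}$ are $\pm(z_{j+1}+6)/4$, and their modulus lies in $[1,2]$. Let $z_j$ be the one with the sign of $e$ (either one if $e=0$), and put $S_j=S_{j+1}-z_j$. Then
\[
|S_j-g(j)|=\big|\,|e|-|z_j|\,\big|\le2,
\]
which completes the induction. \qed

\section{Conclusion and future work}\label{sec:conclusion}

We have proved Theorem \ref{thm:SYZ} for all $p$ with a single, smaller network, which is given explicitly by \eqref{eq:t}, \eqref{eq:v}, \eqref{eq:phi}, and \eqref{eq:glue}. As in \cite{SYZ20}, the stored numbers require a precision that grows with $L$. We have not addressed the lower bound or the applications in \cite{SYZ20}, which are separate results. Nor do we recover the additional factor $\log N$ in the number of cells obtained in \cite{SYZ22,Nag26}, or the bounded weights of \cite{Nag26}. It would be interesting to know whether an expanding map with more branches yields these refinements by an equally short argument.

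\end{document}
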